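\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\xb}{\overline{x}}
\newcommand{\yb}{\overline{y}}
\newcommand{\vb}{\overline{v}}
\newcommand{\zb}{\overline{z}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}

\begin{document}

\title{A sharp third-order criterion for parabolic regularity, and twice epi-differentiability of nested non-amenable functions}
\author{Claude}
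\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parabolic regularity allows the second subderivative of a function to be computed along parabolas. It is usually verified class by class, from a convex-composite, piecewise smooth or spectral representation. We show that for a prox-regular function it is governed by the order of the remainder in the expansion along parabolas. If this remainder is $O(\tau^3)$, then the parabolic subderivative is the conjugate of the negative second subderivative, and the function is parabolically regular exactly when the infimum over parabolas is attained. No exponent smaller than $3$ suffices, even for convex semialgebraic functions. Under metric subregularity, the criterion applies to every prox-regular composition of a piecewise smooth function with a mapping built, to any depth, from smooth mappings, piecewise smooth functions, Euclidean norms, eigenvalues and singular values, all pieces being polyhedral. Without prox-regularity such compositions need not be parabolically regular. We prove that they are nevertheless twice epi-differentiable for every regular subgradient, and that their second subderivative is the curvature term of some limiting multiplier.
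\end{abstract}

\noindent{\bf AMS classification.} 49J52; 49J53; 90C46

\section{Introduction}
Throughout, $\X$ is a Euclidean space and $\overline{\R}:=\R\cup\{\infty\}$. We study the function
\begin{equation}\label{ffun}
f(x):=\vartheta(F(x))\quad{\rm for}\ x\in\X
\end{equation}
near a point $\xb\in\dom f$, under the following assumption on $\vartheta:\R^m\to\overline{\R}$ and $F:\X\to\R^m$.
\begin{assumption}\label{ass}
\begin{description}
\item[(i)] $\vartheta$ is piecewise twice differentiable (PWTD): its domain is a finite union of polyhedra $C_i$, and on $C_i$ it agrees with a function $\vartheta_i$ that is twice differentiable near $C_i$.
\item[(ii)] $F$ is continuous and has a conic expansion at $\xb$ in the sense of Definition \ref{def-conic}.
\item[(iii)] The metric subregularity qualification condition (MSQC) holds: there is $\kappa>0$ such that $\dist(x,\dom f)\le\kappa\dist(F(x),\dom\vartheta)$ for all $x$ near $\xb$.
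\end{description}
\end{assumption}
\noindent
Item (ii) holds at every point if $F$ is obtained by nesting twice differentiable mappings, finite PWTD functions, $\ell_q$-norms with $q\ge2$, eigenvalues and singular values, in any order and with any signs. Hence the problem
\begin{equation}\label{prob}
\min_{x\in\X}\ \Phi(x):=f_0(x)+f(x),
\end{equation}
with $f_0$ twice differentiable, can model nonlinear conic constraints, rank and conic complementarity constraints, overlapping group penalties, differences of norms and eigenvalue gaps.

Two second-order derivatives are available for such problems. The second subderivative $d^2h(x|v)(w)$ of a function $h$ characterizes quadratic growth, but it is hard to compute. The parabolic subderivative $d^2h(x)(w|z)$, which goes back to Ben-Tal and Zowe \cite{BZ82}, obeys a simple chain rule, but it only sees the arcs $x+\tau w+\frac12\tau^2z$. Parabolic regularity says that these arcs suffice to compute the second subderivative. The resulting duality between the two derivatives was found by Chaney \cite{Chaney87} and Rockafellar \cite{Roc88}, and it holds for fully amenable functions \cite[Theorem 13.67]{RW98}. It also follows from the second-order regularity of Bonnans, Cominetti and Shapiro \cite{BCS99,BS00}, which is an estimate along all arcs tangent to $w$. Mohammadi, Mordukhovich and Sarabi \cite{MMS21,MS20} made parabolic regularity the basis of a calculus for convex outer functions and smooth inner mappings.

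Liu and Pan \cite{LP} took up the non-amenable case, with a PWTD outer function and a parabolically semidifferentiable inner mapping. They proved that $f$ is twice epi-differentiable if it is parabolically regular, and verified a sufficient condition for the latter by a separate computation for each of four types of inner mappings. Other work treats spectral and orthogonally invariant functions \cite{MS23,HKS,DSW}, disjunctive systems \cite{BGYZZ} and piecewise $C^2$ mappings \cite{LXZ}. Ouyang and Milzarek \cite{OM} showed that definable prox-regular functions are twice epi-differentiable; this does not give parabolic regularity (see Section \ref{sec5.1}). Two questions remain. Can parabolic regularity be recognized from the behavior of a function on parabolas alone, without a special representation? And what happens to \eqref{ffun} when parabolic regularity fails?

Our main result, in Section \ref{sec3}, answers the first question for prox-regular functions. If the expansion of such a function $h$ along the parabolas tangent to $w$ has a remainder $O(\tau^3)$, then
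\[
d^2h(x)(w|z)=\sup\big\{\langle v,z\rangle+d^2h(x|v)(w)\ \big|\ v\in\partial h(x),\ \langle v,w\rangle=dh(x)(w)\big\},
\]
and parabolic regularity is equivalent to the attainment of the infimum over parabolas. For a subgradient in the relative interior of an exposed face of $\partial h(x)$, parabolas determine the whole second subderivative with no attainment hypothesis. For the second question, Section \ref{sec4} shows that Assumption \ref{ass} alone makes $f$ twice epi-differentiable, and gives a multiplier formula for its second subderivative. Section \ref{sec5} applies the main result to $f$ and derives no-gap optimality conditions for \eqref{prob}. Three examples there show that the exponent $3$ cannot be lowered, and that prox-regularity, attainment and exposedness cannot be dropped.

\medskip
\noindent{\bf Notation.} We follow \cite{RW98}. The regular and the limiting subdifferential of $h$ are $\widehat\partial h$ and $\partial h$. We write $\mathcal{T}_C(x)$ for the tangent cone, $\ri C$ for the relative interior, $\B(x,\varepsilon)$ for a closed ball, and $a_+:=\max\{a,0\}$. For a mapping $S$ and a vector $\xi$, $(\xi S):=\langle\xi,S(\cdot)\rangle$. A function is weakly convex if adding a multiple of $\|\cdot\|^2$ makes it convex. A convex set counts as one of its own exposed faces.

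\section{Preliminaries}\label{sec2}
\subsection{Second and parabolic subderivatives}
Let $h:\X\to\overline{\R}$ be lower semicontinuous (lsc) and let $x\in\dom h$. For $\tau>0$ put $\Delta_\tau h(x)(w):=\tau^{-1}[h(x+\tau w)-h(x)]$, and let $dh(x)(w):=\liminf_{\tau\downarrow0,w'\to w}\Delta_\tau h(x)(w')$. Recall that $v\in\widehat\partial h(x)$ if and only if $dh(x)\ge\langle v,\cdot\rangle$. Define
\begin{align*}
\Delta^2_\tau h(x|v)(w)&:=\frac{h(x+\tau w)-h(x)-\tau\langle v,w\rangle}{\tau^2/2},\\
\Delta^2_\tau h(x)(w|z)&:=\frac{h(x+\tau w+\frac12\tau^2z)-h(x)-\tau\,dh(x)(w)}{\tau^2/2},
\end{align*}
the latter when $dh(x)(w)$ is finite. The second and the parabolic subderivative are
\[
d^2h(x|v)(w):=\liminf_{\tau\downarrow0,\,w'\to w}\Delta^2_\tau h(x|v)(w'),\qquad
d^2h(x)(w|z):=\liminf_{\tau\downarrow0,\,z'\to z}\Delta^2_\tau h(x)(w|z').
\]
The function $h$ is (properly) twice epi-differentiable at $x$ for $v$ if $\Delta^2_\tau h(x|v)$ epi-converges (to a proper function) as $\tau\downarrow0$. It is parabolically epi-differentiable at $x$ for $w$ if $\Delta^2_\tau h(x)(w|\cdot)$ epi-converges to a function with nonempty domain. Set
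\[
\mathcal{C}_h(x,v):=\{w\,|\,dh(x)(w)=\langle v,w\rangle\},\qquad
\mathcal{A}_h(x,w):=\{v\in\partial h(x)\,|\,dh(x)(w)=\langle v,w\rangle\}.
\]
If $v\in\widehat\partial h(x)$, then $d^2h(x|v)=\infty$ outside the critical cone $\mathcal{C}_h(x,v)$. For $w\in\mathcal{C}_h(x,v)$,
\begin{equation}\label{link}
\Delta^2_\tau h(x)(w|z)-\langle v,z\rangle=\Delta^2_\tau h(x|v)(w+\tfrac{\tau}{2}z),
\end{equation}
and therefore
\begin{equation}\label{weak}
d^2h(x|v)(w)\le p_h(x|v)(w):=\inf_{z\in\X}\big\{d^2h(x)(w|z)-\langle v,z\rangle\big\}.
\end{equation}

\begin{definition}\label{def-preg}
The function $h$ is \emph{parabolically regular at $x$ for $v$ in the direction} $w\in\mathcal{C}_h(x,v)$ if $d^2h(x|v)(w)=d^2h(x)(w|z)-\langle v,z\rangle$ for some $z$. It is \emph{parabolically regular at $x$ for $v$} if this holds for all $w\in\mathcal{C}_h(x,v)$.
\end{definition}

By \eqref{link}, this is the condition of \cite[Definition 3.1]{MS20}: the value $d^2h(x|v)(w)$ is reached along sequences $\tau_k\downarrow0$ and $w^k=w+O(\tau_k)$. In \cite{RW98,MS20,LP} parabolic regularity is also described by equality in \eqref{weak} alone. The two descriptions agree when the infimum is attained, and may differ otherwise. For $h(x)=\|(x_1^2,x_2)\|-x_2$ at $x=v=0$ and $w=(1,0)$, both sides of \eqref{weak} vanish, while $d^2h(0)(w|z)=(4+z_2^2)^{1/2}-z_2>0$.

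\begin{definition}\label{def-cubic}
Let $dh(x)(w)$ be finite, and write $\Psi_\tau:=\Delta^2_\tau h(x)(w|\cdot)$ and $\Psi:=d^2h(x)(w|\cdot)$. We say that \emph{the remainder is cubic at $\zb$} if $\Psi(\zb)$ is finite and there are $c,\varepsilon>0$ such that for all $\tau\in(0,\varepsilon)$:
\begin{itemize}
\item[(C.1)] there is $z'\in\B(\zb,c\tau)$ with $\Psi_\tau(z')\le\Psi(\zb)+c\tau$;
\item[(C.2)] if $z\in\B(\zb,\varepsilon)$ and $\Psi_\tau(z)\le\Psi(\zb)+\varepsilon$, there is $z'\in\B(z,c\tau)$ with $\Psi(z')\le\Psi_\tau(z)+c\tau$.
\end{itemize}
The function $h$ has a \emph{cubic parabolic expansion at $x$ for $w$} if $\Psi$ is proper and the remainder is cubic at every point of $\dom\Psi$.
\end{definition}

For a locally Lipschitz $h$, this just means that, uniformly for bounded $z$,
\begin{equation}\label{cubic}
h(x+\tau w+\tfrac12\tau^2z)=h(x)+\tau\,dh(x)(w)+\tfrac12\tau^2\,d^2h(x)(w|z)+O(\tau^3).
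\end{equation}
In general the error is measured between epigraphs, as in \cite{AW91}. By (C.1), a cubic parabolic expansion implies parabolic epi-differentiability.

Recall that $h$ is \emph{prox-regular at $\xb$ for} $\vb\in\partial h(\xb)$ if there are $r,\varepsilon>0$ such that
\begin{equation}\label{prox}
h(x')\ge h(x)+\langle v,x'-x\rangle-\tfrac r2\|x'-x\|^2
\end{equation}
whenever $x,x'\in\B(\xb,\varepsilon)$, $h(x)<h(\xb)+\varepsilon$ and $v\in\partial h(x)\cap\B(\vb,\varepsilon)$. Then $\vb\in\widehat\partial h(\xb)$ and $d^2h(\xb|\vb)\ge-r\|\cdot\|^2$. We call $h$ \emph{prox-regular at $\xb$} if $\partial h(\xb)\ne\emptyset$ and this holds for every $\vb\in\partial h(\xb)$. The following facts from \cite{RW98} will be used.
\begin{itemize}
\item[(F.1)] If lsc functions $\varphi_k$ epi-converge to a proper $\varphi$ and $u\in\partial\varphi(z)$, then along a subsequence there are $z^k\to z$ and $u^k\in\partial\varphi_k(z^k)$ with $u^k\to u$ and $\varphi_k(z^k)\to\varphi(z)$ (Corollary 8.47).
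\item[(F.2)] A proper lsc function with a monotone subdifferential is convex (Theorem 12.17).
\item[(F.3)] If $dh(x)(w)$ is finite, then $\partial(dh(x))(w)\subset\partial h(x)$ (Proposition 6.27 for the epigraph).
\item[(F.4)] If $\varphi$ and $S$ are locally Lipschitz, then $\partial(\varphi\circ S)(a)\subset\bigcup_{\xi\in\partial\varphi(S(a))}\partial(\xi S)(a)$ (Theorem 10.49).
\end{itemize}

\subsection{PWTD functions and conic expansions}\label{sec2.2}
Let $\vartheta$ be PWTD and $y\in\dom\vartheta$. The cone $K:=\mathcal{T}_{\dom\vartheta}(y)$ is the union of the polyhedral cones $K_i:=\mathcal{T}_{C_i}(y)$ with $y\in C_i$, and $\dom\vartheta$ coincides with $y+K$ near $y$. For $e\in K_i$ put $\theta_1(e):=\langle\nabla\vartheta_i(y),e\rangle$ and $\theta_2(e):=\langle e,\nabla^2\vartheta_i(y)e\rangle$, and let $\theta_1:=\infty$ outside $K$. These values do not depend on $i$, being the one-sided derivatives of $\tau\mapsto\vartheta(y+\tau e)$ at $0$. In the notation of \cite[Section 3]{LP}, $\theta_1=d\vartheta(y)$ and $\theta_2=d^2\vartheta(y)$. Taylor's formula on each piece gives
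\begin{equation}\label{taylor}
\vartheta(y+e)=\vartheta(y)+\theta_1(e)+\tfrac12\theta_2(e)+o(\|e\|^2)\quad{\rm for}\ e\in K.
\end{equation}
The remainder is $O(\|e\|^3)$ if the pieces are $C^{2,1}$, that is, have locally Lipschitz Hessians. By Hoffman's error bound there is $\gamma>0$ such that $\dist(e,K_i\cap K_j)\le\gamma\|e-e'\|$ for $e\in K_i$ and $e'\in K_j$. Hence $\theta_1$ is Lipschitz on $K$, and $\theta_2$ is Lipschitz on bounded subsets of $K$.

The word \emph{definable} refers to a fixed o-minimal structure on the real field that contains the power functions \cite{DM96}. If only rational $q$ occur, it may be read as ``semialgebraic''. Definability is preserved by composition, partial minimization and limits. A definable function on $(0,1)$ is $C^1$ on some interval $(0,\varepsilon)$, and both the function and its derivative have limits in $[-\infty,\infty]$ at $0$. In particular, a Lipschitz definable mapping $S$ has directional derivatives $S'(a;\cdot)$, which are again Lipschitz and definable.

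\begin{definition}\label{def-conic}
A mapping $g$ into a Euclidean space $\mathbb{Y}$ has a \emph{conic expansion} at $x\in\X$ if
\[
g(x+w)=g(x)+S\big(w,\tfrac12Q(w)\big)+o(\|w\|^2),
\]
where $\mathbb{U}$ is a Euclidean space, $S:\X\times\mathbb{U}\to\mathbb{Y}$ is Lipschitz, definable and positively homogeneous, and $Q:\X\to\mathbb{U}$ is locally Lipschitz and positively homogeneous of degree $2$. The expansion is \emph{cubic} if the remainder is $O(\|w\|^3)$ and, at every point $a$,
\begin{equation}\label{calmB}
S(a+e)=S(a)+S'(a;e)+O(\|e\|^2).
\end{equation}
\end{definition}

The mapping $g$ itself need not be definable.

\begin{proposition}\label{calculus}
Conic expansions, and cubic ones, are preserved by forming pairs $(g_1,g_2)$ and compositions $g_2\circ g_1$. Moreover, the following mappings have conic expansions at every point:
\begin{enumerate}
\item[(i)] twice differentiable mappings and finite PWTD functions; the expansions are cubic if the mappings, respectively the pieces, are $C^{2,1}$;
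\item[(ii)] the $\ell_q$-norms with $q\ge2$; the expansions are cubic if $q=2$ or $q\ge3$;
\item[(iii)] the ordered eigenvalues of symmetric matrices, the ordered singular values, and the function $\mu(a,b,c):=abc/\max\{a^2,b^2,c^2\}$ with $\mu(0):=0$; all these expansions are cubic.
\end{enumerate}
\end{proposition}
\begin{proof}
The claim for pairs is clear. Let $(S_1,Q_1)$ and $(S_2,Q_2)$ belong to $g_1$ at $x$ and to $g_2$ at $g_1(x)$. The increment $e:=g_1(x+w)-g_1(x)$ equals $S_1(w,0)+O(\|w\|^2)$, so $Q_2(e)=Q_2(S_1(w,0))+O(\|w\|^3)$. Thus $g_2\circ g_1$ has the expansion with
\[
S(w,u_1,u_2):=S_2(S_1(w,u_1),u_2),\qquad Q(w):=\big(Q_1(w),Q_2(S_1(w,0))\big).
\]
Cubic remainders are preserved, and \eqref{calmB} passes to compositions of Lipschitz mappings.

\noindent{\bf(i)} Take $S(w,u)=g'(x)w+u$ and $Q(w)=\nabla^2g(x)(w,w)$ in the first case, and $S(w,u)=\theta_1(w)+u$ and $Q=\theta_2$ in the second.

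\noindent{\bf(ii)} Part (i) applies away from the origin. At the origin take $S(w,u)=\|w\|_q$. Then \eqref{calmB} holds by homogeneity where $w=0$ and by smoothness elsewhere.

\noindent{\bf(iii)} The function $\mu$ is Lipschitz and positively homogeneous. Away from the origin it is a composition of smooth mappings and a maximum, so the argument for (ii) applies. Next, let a symmetric matrix $X$ have distinct eigenvalues $\nu_1>\dots>\nu_l$, and let the columns of $P_k$ be an orthonormal basis of the $k$th eigenspace. By Torki's formula \cite{Torki01} (see also \cite[Proposition 2.1]{MS23}), the $k$th block of the eigenvalue vector $\lambda(X+W)-\lambda(X)$ equals
\[
\lambda\big(P_k^\top WP_k+P_k^\top W(\nu_kI-X)^\dagger WP_k\big)+O(\|W\|^3).
\]
Take $S(W,u)=(\lambda(P_k^\top WP_k+u_k))_k$ and $Q(W)=(2P_k^\top W(\nu_kI-X)^\dagger WP_k)_k$. The same formula, applied to each block, gives \eqref{calmB}. The singular values of $X$ are the leading eigenvalues of $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$.
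\end{proof}

\section{Second-order variational properties of prox-regular functions}\label{sec3}
In this section $h:\X\to\overline{\R}$ is an arbitrary lsc function and $\xb\in\dom h$. For $w$ with $dh(\xb)(w)$ finite, we write $\Psi_\tau:=\Delta^2_\tau h(\xb)(w|\cdot)$ and $\Psi:=d^2h(\xb)(w|\cdot)$.

By \eqref{link}, the second subderivative involves all $z$ of size $o(1/\tau)$, while $\Psi$ only describes bounded $z$. The next lemma connects the two scales. As in Ekeland's principle \cite{Ekeland74}, an error $O(\tau)$ in the values can be traded for a displacement and a slope whose product is $O(\tau)$. We choose a displacement of order $1$ and a slope of order $\tau$. Such a slope costs only $o(1)$ over distances $o(1/\tau)$.

\begin{lemma}\label{lift}
Let $v\in\X$. Suppose that the remainder is cubic at $\zb$ and that $\zb$ is a local minimizer of $\Psi-\langle v,\cdot\rangle$. Then $v\in\partial h(\xb)$. If $h$ is prox-regular at $\xb$ for $v$, then $v\in\mathcal{A}_h(\xb,w)$ and
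\[
d^2h(\xb|v)(w)=\Psi(\zb)-\langle v,\zb\rangle.
\]
\end{lemma}
\begin{proof}
Put $\psi:=\Psi-\langle v,\cdot\rangle$ and $\psi_\tau:=\Psi_\tau-\langle v,\cdot\rangle$. Take $c,\varepsilon$ from Definition \ref{def-cubic} and let $c_1:=c(1+\|v\|)$. Choose $\delta>0$ with $3\delta(1+\|v\|)\le\varepsilon$ and $\psi\ge\psi(\zb)$ on $\B(\zb,4\delta)$. Let $\tau<\min\{\varepsilon,\delta/c\}$. Then
\[
\psi_\tau(z)\ge\psi(\zb)-c_1\tau\quad{\rm for\ all}\ z\in\B(\zb,3\delta).
\]
Indeed, this is clear if $\Psi_\tau(z)>\Psi(\zb)+\varepsilon$. Otherwise (C.2) gives $z'\in\B(\zb,4\delta)$ with $\psi(z')\le\psi_\tau(z)+c_1\tau$. By (C.1) there is also $z_\tau'\in\B(\zb,\delta)$ with $\psi_\tau(z'_\tau)\le\psi(\zb)+c_1\tau$.

Let $z_\tau$ minimize the lsc function $\psi_\tau+2c_1\tau\delta^{-2}\|\cdot-z'_\tau\|^2$ over $\B(\zb,3\delta)$. Comparison with $z'_\tau$ yields
\[
\|z_\tau-z'_\tau\|\le\delta\quad{\rm and}\quad|\psi_\tau(z_\tau)-\psi(\zb)|\le c_1\tau.
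\]
In particular, $z_\tau$ is an interior point of the ball. Put $w_\tau:=w+\frac\tau2z_\tau$ and $x_\tau:=\xb+\tau w_\tau$. Since $\widehat\partial\Psi_\tau(z_\tau)=\widehat\partial h(x_\tau)$, Fermat's rule provides $\zeta_\tau$ with
\begin{equation}\label{slope}
v+\zeta_\tau\in\widehat\partial h(x_\tau)\quad{\rm and}\quad\|\zeta_\tau\|\le4c_1\tau/\delta.
\end{equation}
Moreover, $h(x_\tau)=h(\xb)+\tau\,dh(\xb)(w)+O(\tau^2)$. Hence $v\in\partial h(\xb)$.

Now let $h$ be prox-regular at $\xb$ for $v$. For $w'$ in a bounded set and small $\tau$, \eqref{prox} gives
\[
h(\xb+\tau w')\ge h(x_\tau)+\tau\langle v+\zeta_\tau,w'-w_\tau\rangle-\tfrac r2\tau^2\|w'-w_\tau\|^2.
\]
The choice $w'=0$ shows that $dh(\xb)(w)\le\langle v,w\rangle$. As $v\in\widehat\partial h(\xb)$, equality holds, so $v\in\mathcal{A}_h(\xb,w)$. By \eqref{link} and \eqref{slope}, the same inequality now implies
\[
\Delta^2_\tau h(\xb|v)(w')\ge\psi(\zb)-c_1\tau-\frac{8c_1}{\delta}\|w'-w_\tau\|-r\|w'-w_\tau\|^2.
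\]
Letting $\tau\downarrow0$ and $w'\to w$ gives $d^2h(\xb|v)(w)\ge\psi(\zb)$. The converse inequality is \eqref{weak}.
\end{proof}

We also need three convexity properties. The last is a variant of \cite[Proposition 13.49]{RW98}.

\begin{lemma}\label{convex}
If $h$ is prox-regular at $\xb$, the following assertions hold.
\begin{enumerate}
\item[(i)] $\partial h(\xb)$ is closed and convex, and $dh(\xb)$ is its support function.
\item[(ii)] If $h$ is parabolically epi-differentiable at $\xb$ for $w$ and $\Psi$ is proper, then $\Psi$ is convex.
\item[(iii)] If $\vb\in\partial h(\xb)$, $\tau_k\downarrow0$ and $\Delta^2_{\tau_k}h(\xb|\vb)$ epi-converges to $\varphi$, then $\varphi$ is proper and weakly convex.
\end{enumerate}
\end{lemma}
\begin{proof}
{\bf(i)} We have $\partial h(\xb)=\widehat\partial h(\xb)\neq\emptyset$, so this set is closed and convex and $dh(\xb)$ is proper. Let $u\in\partial(dh(\xb))(w)$. Positive homogeneity gives $\langle u,w\rangle=dh(\xb)(w)$, and (F.3) gives $\langle u,\cdot\rangle\le dh(\xb)$. Thus $\partial(dh(\xb))$ is monotone. By (F.2), $dh(\xb)$ is convex, hence it is the support function of $\widehat\partial h(\xb)$.

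\noindent{\bf(ii)} Let $u\in\partial\Psi(z)$. By (F.1) there are $\tau_k\downarrow0$, $z^k\to z$ and $u^k\to u$ with $\Psi_{\tau_k}(z^k)\to\Psi(z)$ and $u^k\in\partial h(\xb+\tau_kw+\frac12\tau_k^2z^k)$. Hence $u\in\partial h(\xb)$. Given $\widetilde z$, choose $\widetilde z^k\to\widetilde z$ with $\Psi_{\tau_k}(\widetilde z^k)\to\Psi(\widetilde z)$. Prox-regularity for $u$ gives, for large $k$,
\[
\Psi_{\tau_k}(\widetilde z^k)\ge\Psi_{\tau_k}(z^k)+\langle u^k,\widetilde z^k-z^k\rangle-\tfrac r4\tau_k^2\|\widetilde z^k-z^k\|^2.
\]
In the limit, $\Psi(\widetilde z)\ge\Psi(z)+\langle u,\widetilde z-z\rangle$. So $\partial\Psi$ is monotone and (F.2) applies.

\noindent{\bf(iii)} Let $r$ be the constant in \eqref{prox} for $\vb$. Then $\varphi\ge-r\|\cdot\|^2$ and $\varphi(0)=0$. For $u\in\partial\varphi(w)$, (F.1) gives $w^k\to w$ and $u^k\to u$ with $\Delta^2_{\tau_k}h(\xb|\vb)(w^k)\to\varphi(w)$ and $\vb+\frac12\tau_ku^k\in\partial h(\xb+\tau_kw^k)$. Passing to the limit in \eqref{prox} as in (ii), we get $\varphi(\widetilde w)\ge\varphi(w)+\langle u,\widetilde w-w\rangle-r\|\widetilde w-w\|^2$ for all $\widetilde w$. By (F.2), $\varphi+r\|\cdot\|^2$ is convex.
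\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Suppose that $h$ is prox-regular at $\xb$ and has a cubic parabolic expansion at $\xb$ for $w$. Then the following assertions hold.
\begin{enumerate}
\item[(i)] The set $\mathcal{A}_h(\xb,w)$ is nonempty, and for every $z\in\X$,
\begin{equation}\label{duality}
d^2h(\xb)(w|z)=\sup_{v\in\mathcal{A}_h(\xb,w)}\big\{\langle v,z\rangle+d^2h(\xb|v)(w)\big\}.
\end{equation}
\item[(ii)] For every $v\in\ri\mathcal{A}_h(\xb,w)$, $h$ is parabolically regular at $\xb$ for $v$ in the direction $w$.
\item[(iii)] For any $v\in\mathcal{A}_h(\xb,w)$, $h$ is parabolically regular at $\xb$ for $v$ in the direction $w$ if and only if $d^2h(\xb)(w|\cdot)-\langle v,\cdot\rangle$ attains its infimum.
\end{enumerate}
\end{theorem}
\begin{proof}
Define $\chi(v):=-d^2h(\xb|v)(w)$ on the convex set $\mathcal{A}_h(\xb,w)$, and $\chi:=\infty$ elsewhere. By prox-regularity, \eqref{weak} and the properness of $\Psi$, the function $\chi$ is finite on $\mathcal{A}_h(\xb,w)$. It is convex, because a lower limit of affine functions of $v$ is concave.

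\noindent{\bf(i)} We must show that the conjugate $\chi^*$ equals $\Psi$. Inequality \eqref{weak} gives $\chi^*\le\Psi$. By Lemma \ref{convex}(ii), $\Psi$ is proper, lsc and convex. If $v\in\partial\Psi(\zb)$, then $\zb$ minimizes $\Psi-\langle v,\cdot\rangle$. Lemma \ref{lift} then gives $v\in\mathcal{A}_h(\xb,w)$ and $\chi(v)=\langle v,\zb\rangle-\Psi(\zb)$, so that
\begin{equation}\label{tangent}
\chi^*(z)\ge\Psi(\zb)+\langle v,z-\zb\rangle\quad{\rm for\ all}\ z\in\X.
\end{equation}
A proper lsc convex function is the supremum of its tangent affine minorants \cite[Corollary 12.2.2 and Theorem 23.4]{Roc70}. Hence $\chi^*\ge\Psi$.

\noindent{\bf(ii)} Since $v\in\ri\dom\chi$, the convex function $\chi$ has a subgradient $\zb$ at $v$. By (i), $\Psi(\zb)=\chi^*(\zb)=\langle v,\zb\rangle+d^2h(\xb|v)(w)$.

\noindent{\bf(iii)} Necessity follows from \eqref{weak}, and sufficiency from Lemma \ref{lift}.
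\end{proof}

Theorem \ref{main} carries the duality of \cite[Theorem 13.67]{RW98} beyond fully amenable functions, with no representation of $h$ required. Part (iii) uses prox-regularity only for the given $v$. The next theorem replaces attainment by a condition on the set $\partial h(\xb)$ alone.

\begin{theorem}\label{exposed}
Let $h$ be prox-regular at $\xb$, and let $\vb$ lie in the relative interior of an exposed face of $\partial h(\xb)$. Put $\mathcal{C}:=\mathcal{C}_h(\xb,\vb)$, and suppose that $h$ has a cubic parabolic expansion at $\xb$ for each $w\in\ri\mathcal{C}$. Then $h$ is parabolically regular at $\xb$ for $\vb$ in all these directions. Moreover, $h$ is properly twice epi-differentiable at $\xb$ for $\vb$, and for any $\widehat w\in\ri\mathcal{C}$,
\begin{equation}\label{closure}
d^2h(\xb|\vb)(w)=\lim_{t\downarrow0}\,p_h(\xb|\vb)\big((1-t)w+t\widehat w\big)\quad{\rm for\ all}\ w\in\mathcal{C}.
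\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{convex}(i), $\mathcal{C}$ is the normal cone to $\partial h(\xb)$ at $\vb$, and $\mathcal{A}(w):=\mathcal{A}_h(\xb,w)$ is the face exposed by $w$. So $\vb\in\ri\mathcal{A}(w^0)$ for some $w^0\in\mathcal{C}$. Let $w\in\ri\mathcal{C}$, and write $w=\varepsilon w^0+w^1$ with $\varepsilon>0$ and $w^1\in\mathcal{C}$. For $v\in\mathcal{A}(w)$, the nonpositive numbers $\varepsilon\langle v-\vb,w^0\rangle$ and $\langle v-\vb,w^1\rangle$ add up to zero, so $v\in\mathcal{A}(w^0)$. Conversely, $\langle\cdot,w\rangle$ attains its maximum over $\mathcal{A}(w^0)$ at the relative interior point $\vb$, so it is constant there. Hence $\mathcal{A}(w)=\mathcal{A}(w^0)$, and Theorem \ref{main}(ii) gives the first assertion.

Every sequence $\tau_k\downarrow0$ has a subsequence along which $\Delta^2_{\tau_k}h(\xb|\vb)$ epi-converges \cite[Theorem 7.6]{RW98}. Let $\varphi$ be such a limit. Then $\varphi\ge d^2h(\xb|\vb)$, so $\varphi=\infty$ outside $\mathcal{C}$. On $\ri\mathcal{C}$, parabolic epi-differentiability and \eqref{link} give $\varphi\le p_h(\xb|\vb)=d^2h(\xb|\vb)$. Thus $\varphi=p_h(\xb|\vb)<\infty$ on $\ri\mathcal{C}$. By Lemma \ref{convex}(iii), $\varphi$ is proper, lsc and weakly convex. Hence $\varphi(w)=\lim_{t\downarrow0}\varphi((1-t)w+t\widehat w)$ by \cite[Corollary 7.5.1]{Roc70}, and on $\mathcal{C}$ this is the right-hand side of \eqref{closure}. So $\varphi$ does not depend on the subsequence, which proves the remaining assertions.
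\end{proof}

The hypothesis on $\vb$ holds for every subgradient if all faces of $\partial h(\xb)$ are exposed. This is the case when $\partial h(\xb)$ is a polyhedron or, more generally, a spectrahedron \cite{RG95}. For finite functions it is enough to examine one parabola at a time.

\begin{corollary}\label{pointwise}
Let $h$ be finite and weakly convex near $\xb$. Then Theorem \ref{main}(i)--(ii) and Theorem \ref{exposed} remain true if the cubic parabolic expansion is replaced by the requirement that \eqref{cubic} holds at $\xb$ for each fixed $z$, with no uniformity in $z$.
\end{corollary}
\begin{proof}
The function $h$ is prox-regular at $\xb$ and Lipschitz near $\xb$. So on any ball the $\Psi_\tau$ are equi-Lipschitz for small $\tau$ and converge uniformly to $\Psi$, which is Lipschitz and, by Lemma \ref{convex}(ii), convex. Any closed ball is the union, over large $n$, of its closed subsets on which $|\Psi_\tau-\Psi|\le n\tau$ for all $\tau\le1/n$. By Baire's theorem, the remainder is cubic at a dense set of points $\zb$. Inequality \eqref{tangent} holds at these points, and letting $\zb\to z$ gives $\chi^*(z)\ge\Psi(z)$. This proves \eqref{duality}. The other two proofs used only \eqref{duality} and parabolic epi-differentiability.
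\end{proof}

\section{Twice epi-differentiability of $f$}\label{sec4}
We return to $f=\vartheta\circ F$ under Assumption \ref{ass}. Neither prox-regularity nor a cubic remainder is assumed in this section. Put $\yb:=F(\xb)$, take $K,\theta_1,\theta_2$ as in Section \ref{sec2.2} for $y=\yb$, and let $(S,Q)$ be the conic expansion of $F$ at $\xb$. Fix $\vb\in\widehat\partial f(\xb)$.

We first replace $f$ by a Lipschitz definable model, using exact penalization. Let $L$ and $L_1$ be Lipschitz constants of $S$ and of $\theta_1$ on $K$. Fix $\rho>L_1+\kappa(L_1L+\|\vb\|)$ and define
\[
\theta(a):=\min_{e\in K}\{\theta_1(e)+\rho\|a-e\|\},\qquad\Sigma(w,u):=\theta(S(w,u))-\langle\vb,w\rangle.
\]
Both functions are Lipschitz and definable, and $\theta=\theta_1$ on $K$. If $e_a$ attains the minimum, then
\begin{equation}\label{envelope}
\theta(a)\ge\theta_1(e)-L_1\|a-e\|+(\rho-L_1)\|a-e_a\|\quad{\rm for\ all}\ e\in K.
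\end{equation}
There is a constant $c_0$ such that, for all $w,\widetilde w,u$ and $\epsilon\ge0$,
\begin{equation}\label{penalty}
\left.\begin{array}{r}\|\widetilde w-w\|\le\kappa\dist(S(w,u),K)+\epsilon\\ \dist(S(\widetilde w,u),K)\le\epsilon\end{array}\right\}
\ \Longrightarrow\ \Sigma(\widetilde w,u)\le\Sigma(w,u)+c_0\epsilon.
\end{equation}
To see this, let $a:=S(w,u)$ and $\delta:=\dist(a,K)$, and let $e\in K$ be nearest to $S(\widetilde w,u)$. Then $\theta(S(\widetilde w,u))\le\theta_1(e)+\rho\epsilon$ and $\|a-e\|\le L\kappa\delta+(L+1)\epsilon$. By \eqref{envelope},
\[
\Sigma(\widetilde w,u)-\Sigma(w,u)\le\big[L_1+\kappa(L_1L+\|\vb\|)-\rho\big]\delta+\big[\rho+L_1(L+1)+\|\vb\|\big]\epsilon,
\]
and the first bracket is negative.

\begin{lemma}\label{model}
Let $\tau_k\downarrow0$ and $w^k\to w$. Put $s_k:=\tau_k/2$, $\eta:=S(w,0)$ and $b:=Q(w)$.
\begin{enumerate}
\item[(i)] If $\xb+\tau_kw^k\in\dom f$ for all $k$, then $\eta\in K$ and
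\[
\Delta^2_{\tau_k}f(\xb|\vb)(w^k)=\theta_2(\eta)+\Sigma(w^k,s_kb)/s_k+o(1).
\]
\item[(ii)] If $\eta\in K$, there are $\widetilde w^k$ with $\xb+\tau_k\widetilde w^k\in\dom f$, $\|\widetilde w^k-w\|=O(\|w^k-w\|+\tau_k)$ and $\Sigma(\widetilde w^k,s_kb)\le\Sigma(w^k,s_kb)+o(\tau_k)$.
\item[(iii)] $df(\xb)(w)=\theta_1(\eta)$ and $\Sigma(w,0)\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The conic expansion and the continuity of $Q$ give
\begin{equation}\label{quot}
\Delta_{\tau_k}F(\xb)(w^k)=S(w^k,s_kb)+o(\tau_k).
\end{equation}
In (i) the left-hand side belongs to $K$ for large $k$, so the claim follows from \eqref{taylor} and the equality $\theta=\theta_1$ on $K$. In general, the MSQC and \eqref{quot} provide $\widetilde w^k$ with $\xb+\tau_k\widetilde w^k\in\dom f$ and
\begin{equation}\label{correct}
\|\widetilde w^k-w^k\|\le\kappa\dist(S(w^k,s_kb),K)+o(\tau_k).
\end{equation}
If $\eta\in K$, the right-hand side is $O(\|w^k-w\|+\tau_k)$. Then $\widetilde w^k\to w$, so \eqref{quot} for $\widetilde w^k$ gives $\dist(S(\widetilde w^k,s_kb),K)=o(\tau_k)$. Now \eqref{penalty} proves (ii).

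Multiplying the formula in (i) by $s_k$ and using (ii), we obtain $df(\xb)(w)=\theta_1(\eta)$. Finally, for arbitrary $w$, let $\widetilde w$ be a cluster point of the bounded sequence $\widetilde w^k$. Then $S(\widetilde w,0)\in K$ by (i), and $\|\widetilde w-w\|\le\kappa\dist(\eta,K)$ by \eqref{correct}. Hence \eqref{penalty} gives $\Sigma(w,0)\ge\Sigma(\widetilde w,0)=df(\xb)(\widetilde w)-\langle\vb,\widetilde w\rangle\ge0$.
\end{proof}

For $w\in\mathcal{C}_f(\xb,\vb)$ we introduce the set of directional limiting multipliers
\[
\Lambda(w):=\big\{y\in\mathbb{U}\ \big|\ (\vb,y)\in\partial(\xi S)(w,0)\ \text{for some}\ \xi\in\partial\theta_1(S(w,0))\big\}.
\]
By (F.3), each such $\xi$ belongs to $\partial\vartheta(\yb)$.

\begin{theorem}\label{tepi}
Under Assumption \ref{ass}, $f$ is properly twice epi-differentiable at $\xb$ for every $\vb\in\widehat\partial f(\xb)$, and $\dom d^2f(\xb|\vb)=\mathcal{C}_f(\xb,\vb)$. For each $w$ in this cone there are $y,y'\in\Lambda(w)$ with
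\begin{equation}\label{mult}
d^2f(\xb|\vb)(w)=\theta_2(S(w,0))+\langle y,Q(w)\rangle,\qquad p_f(\xb|\vb)(w)=\theta_2(S(w,0))+\langle y',Q(w)\rangle.
\end{equation}
In particular, $d^2f(\xb|\vb)(w)=p_f(\xb|\vb)(w)$ whenever $\Lambda(w)$ is a singleton.
\end{theorem}
\begin{proof}
Outside the critical cone $d^2f(\xb|\vb)=\infty$, and there is nothing to prove. Let $w$ be critical, $\eta:=S(w,0)$ and $b:=Q(w)$. By Lemma \ref{model}(iii), $\eta\in K$ and $\Sigma(\cdot,0)\ge0=\Sigma(w,0)$, so Lemma \ref{value} in the Appendix applies. Let $V$ be the number defined there. Lemma \ref{model}(i) gives $d^2f(\xb|\vb)(w)\ge\theta_2(\eta)+V$.

Given any $\tau_k\downarrow0$, put $s_k:=\tau_k/2$. Lemma \ref{value} provides $w^k\to w$ with $\Sigma(w^k,s_kb)/s_k\to V$. By Lemma \ref{model}(i)--(ii), the corrected sequence $\widetilde w^k\to w$ satisfies $\limsup_k\Delta^2_{\tau_k}f(\xb|\vb)(\widetilde w^k)\le\theta_2(\eta)+V$. This proves proper twice epi-differentiability, with
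\[
d^2f(\xb|\vb)(w)=\theta_2(\eta)+V=\theta_2(\eta)+\langle y,b\rangle\quad\text{for some $y$ with}\ (0,y)\in\partial\Sigma(w,0).
\]

Next let $\Sigma^\sharp:=\Sigma'((w,0);\cdot)$. If $w^k=w+s_kz^k$ with $z^k\to z$, then $\Sigma(w^k,s_kb)/s_k\to\Sigma^\sharp(z,b)$. The correction in Lemma \ref{model}(ii) keeps $(\widetilde w^k-w)/s_k$ bounded. So \eqref{link} and Lemma \ref{model}(i)--(ii) give
\[
p_f(\xb|\vb)(w)=\theta_2(\eta)+\inf_z\Sigma^\sharp(z,b).
\]
Since $\Sigma^\sharp(\cdot,0)\ge0$, Lemma \ref{value} applies to $\Sigma^\sharp$ at the origin. By homogeneity, the corresponding number $V$ is the last infimum. This infimum therefore equals $\langle y',b\rangle$ for some $y'$ with $(0,y')\in\partial\Sigma^\sharp(0,0)$, and $\partial\Sigma^\sharp(0,0)\subset\partial\Sigma(w,0)$ by (F.3).

By (F.4), it remains to check that $\partial\theta(\eta)\subset\partial\theta_1(\eta)$. For any $a$ we have $\theta_1(e_a+e)-\theta_1(e_a)\ge\theta(a+e)-\theta(a)$ for all $e$, so $\widehat\partial\theta(a)\subset\widehat\partial\theta_1(e_a)$. By \eqref{envelope} with $e=\eta$, $e_a\to\eta$ as $a\to\eta$. The inclusion follows in the limit.
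\end{proof}

For inner mappings with a conic expansion, Theorem \ref{tepi} removes the parabolic regularity hypothesis from the twice epi-differentiability result in \cite[Theorem 4.4]{LP}. Directional limiting multipliers were used for second-order necessary conditions in \cite{GYZ22}, and were related to the second subderivative of smooth disjunctive systems in \cite{BGYZZ}.

To illustrate \eqref{mult}, let $F=\lambda\circ G$, where $G$ is a twice differentiable mapping into the symmetric matrices. The function $\vartheta$ need not be convex or symmetric. Take $\nu_k,P_k$ for $G(\xb)$ as in Proposition \ref{calculus}, and put $W:=G'(\xb)w$. The multipliers are the tuples of matrices $y_k\in\partial(\xi^k\lambda)(P_k^\top WP_k)$, with $\xi^k$ the blocks of $\xi$, for which $Y_k:=P_ky_kP_k^\top$ satisfy $G'(\xb)^*\sum_kY_k=\vb$. The last term in the formula for $d^2f(\xb|\vb)(w)$ is then
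\[
\sum_k\big\langle Y_k,\ \nabla^2G(\xb)(w,w)+2W(\nu_kI-G(\xb))^\dagger W\big\rangle.
\]

\begin{remark}
Assumption \ref{ass}(ii) cannot be replaced by the parabolic semidifferentiability used in \cite{LP}. On $\R^2$ let $\beta(x):=\|x\|-x_1$ and $g(x):=\sin(\log\|x\|)\,(\min\{\beta(x),2x_1^2-\beta(x)\})_+$, with $g(0):=0$. This function is piecewise smooth away from the origin and is $O(\tau^3)$ on parabolas issuing from it. Along $\tau_k\downarrow0$ with $\sin\log\tau_k=-1$, the lower epi-limit of $\Delta^2_{\tau_k}g(0|0)$ at $(1,0)$ is $-2$, as the curve $\beta(x)=x_1^2$ shows. If instead $\sin\log\tau_k=1$, it is $0$. So $g$ is not twice epi-differentiable. The $\ell_q$-norms with $1<q<2$ lie outside both settings, since $\|(1,\tau)\|_q-1$ has order $\tau^q$.
\end{remark}

\section{Parabolic regularity of $f$}\label{sec5}
We say that $f$ has \emph{cubic data} if Assumption \ref{ass} holds, the pieces of $\vartheta$ are $C^{2,1}$, and the conic expansion of $F$ at $\xb$ is cubic. We keep the notation of Section \ref{sec4} and put $F''(\xb;w,z):=S'((w,0);(z,Q(w)))$. The next proposition adds a rate of convergence to the chain rule of \cite[Proposition 4.3]{LP}.

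\begin{proposition}\label{rate}
Let $f$ have cubic data, $w\in\dom df(\xb)$ and $\eta:=S(w,0)$. Then $f$ has a cubic parabolic expansion at $\xb$ for $w$, and
\begin{equation}\label{chain}
d^2f(\xb)(w|z)=\theta_2(\eta)+d\theta_1(\eta)\big(F''(\xb;w,z)\big).
\end{equation}
\end{proposition}
\begin{proof}
All estimates below are uniform for $z$ in a bounded set and small $\tau$. The mapping $T:=F''(\xb;w,\cdot)$ is Lipschitz. By the cubic expansion, the local Lipschitz continuity of $Q$ and \eqref{calmB},
\[
F(\xb+\tau w+\tfrac12\tau^2z)=\yb+\tau\eta+\tfrac12\tau^2T_\tau(z)\quad{\rm with}\quad T_\tau(z)=T(z)+O(\tau).
\]
Put $K':=\mathcal{T}_K(\eta)$. Near $\eta$, the set $K$ coincides with $\eta+K'$, and $\theta_1(\eta+e)=\theta_1(\eta)+d\theta_1(\eta)(e)$ for small $e$. Let $\sigma$ be a Lipschitz extension of $d\theta_1(\eta)$ from $K'$ to $\R^m$, and let $g:=\theta_2(\eta)+\sigma\circ T$. Write $\Psi_\tau:=\Delta^2_\tau f(\xb)(w|\cdot)$, $Z_\tau:=\dom\Psi_\tau$ and $Z:=T^{-1}(K')$. Then $z\in Z_\tau$ if and only if $T_\tau(z)\in K'$. By \eqref{taylor} and Lemma \ref{model}(iii),
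\begin{equation}\label{onZ}
\Psi_\tau(z)=g(z)+O(\tau)\quad{\rm and}\quad\dist(T(z),K')=O(\tau)\qquad{\rm for}\ z\in Z_\tau.
\end{equation}
Dividing the MSQC by $\tau^2/2$ gives
\begin{equation}\label{toZtau}
\dist(z,Z_\tau)\le\kappa\dist(T(z),K')+O(\tau).
\end{equation}
For fixed $z$, its nearest points in $Z_\tau$ thus stay bounded as $\tau\downarrow0$, and their cluster points lie in $Z$ by \eqref{onZ}. Hence $Z\ne\emptyset$ and $\dist(z,Z)\le\kappa\dist(T(z),K')$ for all $z$. Together with \eqref{onZ} and \eqref{toZtau}, this shows that bounded parts of $Z_\tau$ lie within $O(\tau)$ of $Z$, and conversely. As $g$ is Lipschitz, $\Psi_\tau$ epi-converges to the function equal to $g$ on $Z$ and to $\infty$ elsewhere, and (C.1)--(C.2) hold at each point of $Z$.
\end{proof}

\begin{theorem}\label{composite}
Let $f$ have cubic data and be prox-regular at $\xb$. Then \eqref{duality} holds for $h=f$ and every $w\in\dom df(\xb)$. Moreover, the following assertions hold for $\vb\in\partial f(\xb)$.
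\begin{enumerate}
\item[(i)] $f$ is parabolically regular at $\xb$ for $\vb$ if and only if, for each $w\in\mathcal{C}_f(\xb,\vb)$, the problem
\[
\min_{z\in\X}\big\{d\theta_1(S(w,0))(F''(\xb;w,z))-\langle\vb,z\rangle\big\}
\]
has a solution. A solution exists in each of the following cases: {\rm(a)} $\vb\in\ri\mathcal{A}_f(\xb,w)$; {\rm(b)} $F''(\xb;w,\cdot)$ is piecewise affine; {\rm(c)} $F''(\xb;w,z^0+\cdot)$ is positively homogeneous for some $z^0$.
\item[(ii)] Let $\vb$ lie in the relative interior of an exposed face of $\partial f(\xb)$. Then \eqref{closure} holds for $h=f$. If also $\vb=-\nabla f_0(\xb)$, consider the condition
\begin{equation}\label{soc}
\langle w,\nabla^2f_0(\xb)w\rangle+p_f(\xb|\vb)(w)\ge\gamma\|w\|^2\quad{\rm for\ all}\ w\in\mathcal{C}_f(\xb,\vb).
\end{equation}
With $\gamma=0$ it is necessary for local optimality of $\xb$ in \eqref{prob}. It holds for some $\gamma>0$ if and only if $\Phi(x)\ge\Phi(\xb)+\gamma'\|x-\xb\|^2$ near $\xb$ for some $\gamma'>0$.
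\end{enumerate}
\end{theorem}
\begin{proof}
The function $f$ is lsc. By Proposition \ref{rate} and Theorems \ref{main} and \ref{exposed}, only (b), (c) and the statements on \eqref{soc} need proof. The objective in (i) is proper, and it is bounded below by prox-regularity and \eqref{weak}. In case (b), its domain is a finite union of polyhedra on each of which it is affine, so the infimum is attained. In case (c), it is a constant plus a positively homogeneous function of $z-z^0$, so $z^0$ is a solution.

For (ii), note that $d^2\Phi(\xb|0)(w)=\langle w,\nabla^2f_0(\xb)w\rangle+d^2f(\xb|\vb)(w)$. By \eqref{weak} and \eqref{closure}, condition \eqref{soc} is equivalent to $d^2\Phi(\xb|0)\ge\gamma\|\cdot\|^2$. This inequality with $\gamma=0$ is necessary for local optimality, and its validity for some $\gamma>0$ characterizes quadratic growth \cite[Theorem 13.24]{RW98}.
\end{proof}

Smooth inner mappings satisfy (b). The norms of disjoint groups and the mapping $x\mapsto\|x_2\|_q-x_1$ satisfy (c), because each component of $F''(\xb;w,\cdot)$ is either positively homogeneous or nonconstant affine in its own variables. The eigenvalue mapping and $\lambda_{\max}$ satisfy (c) with $z^0=-\sum_kP_kQ_k(w)P_k^\top$. These include the four types of inner mappings in \cite[Section 5]{LP}. For them, and for cubic data, prox-regularity of $f$ thus implies parabolic regularity whatever the outer function is. The rest of this section shows that the hypotheses of our results are sharp.

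\subsection{The exponent $3$ cannot be lowered}\label{sec5.1}
For $\alpha\in(0,1)$ consider the nonnegative convex function
\[
h(t,y):=\max_{0\le s\le1}\{2st-s^2-s^\alpha y\}=t^2+\max_{0\le s\le1}\{-(s-t)^2-s^\alpha y\},
\]
which is semialgebraic for rational $\alpha$. At the origin the only maximizer is $s=0$, so $\partial h(0)=\{0\}$. Let $w=(1,0)$. On the parabolas tangent to $w$ we have $t=\tau+O(\tau^2)$ and $y=O(\tau^2)$. Comparison with $s=t$ shows that every maximizer satisfies $(s-t)^2\le2|y|$, so $s=O(\tau)$. Hence, uniformly for bounded $z$,
\[
h(\tau w+\tfrac12\tau^2z)=\tau^2+O(\tau^{2+\alpha}),
\]
and $d^2h(0)(w|\cdot)\equiv2$. On the other hand, $h(\tau,4\tau^{2-\alpha})=0$, because $2s\tau\le4s^\alpha\tau^{2-\alpha}$ for $s\le2\tau$ and $2s\tau\le s^2$ for $s\ge2\tau$. Thus $d^2h(0|0)(w)=0$, and all three assertions of Theorem \ref{main} fail.

\subsection{Prox-regularity cannot be dropped}\label{sec5.2}
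The function $f(x):=(x_1+x_1^2-\|x\|)_+$ on $\R^2$ has cubic data. Since $0\le f(x)\le x_1^2$, it is differentiable at the origin with gradient $0$. For $w=(1,0)$ it equals $\tau^2+O(\tau^3)$ on the parabolas tangent to $w$, so $d^2f(0)(w|\cdot)\equiv2$ and the infimum is attained. But $f(\tau,2\tau^{3/2})=0$ for small $\tau$, so $d^2f(0|0)(w)=0$. Hence Theorem \ref{tepi} covers functions that are not parabolically regular. Here $\Lambda(w)=[0,1]$ and $Q(w)=2$, and \eqref{mult} holds with $y=0$ and $y'=1$.

The cause is that $\|(\tau,2\tau^{3/2})\|=\tau+2\tau^2+o(\tau^2)$, while the parabolic expansion of the norm predicts $\tau+o(\tau^2)$. In particular, the Euclidean norm is not second-order gph-regular at the origin, contrary to \cite[Example 2.10]{LXZ}, and the calculus of that paper does not apply to it.

\subsection{Attainment and exposedness cannot be dropped}\label{sec5.3}
\begin{proposition}\label{counter}
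There is a weakly convex function $f$ on $\R^3$ with cubic data at $\xb=0$ such that, for $w=(1,0,0)$, we have $0\in\partial f(0)$, $\mathcal{C}_f(0,0)=\R_+w$ and $d^2f(0|0)(w)<p_f(0|0)(w)$.
\end{proposition}
\begin{proof}
Let $D:=\{(t,y,u)\,|\,t^2\le u\le y\le t,\ \|(2y,t-u)\|\le t+u\}$. Given the other constraints, the last one says $y^2\le tu$. These four convex inequalities hold strictly at $(0.25,0.21,0.2)$, so the MSQC holds by Slater's condition. On $D\setminus\{0\}$ all coordinates are positive. Put
\[
A:=\frac{u^3}{y^2},\qquad B:=\frac{ty^2}{u},\qquad E:=\frac{y^4}{u^2},\qquad H:=A-B+\frac{2(B-2A)_+^2}{B},
\]
and note that $B=t\sqrt E\le t^2$. Let $f:=H+E$ on $D\setminus\{0\}$, $f(0):=0$, and $f:=\infty$ outside $D$.

The function $\mu$ of Proposition \ref{calculus} equals $ab/c$ when $0\le a,b\le c$ and $c>0$. With $a:=\mu(y,y,t)\le u$, we have on $D$
\[
A=\mu(u,\mu(u,u,y),y),\qquad B=\mu(t^2,a,u),\qquad E=\mu(B,a,u),
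\]
and the last term of $H$ is $2\mu((B-2A)_+,(B-2A)_+,B)$. So $f$ is continuous on $D$ and has cubic data, with $\vartheta$ the sum of a linear function and the indicator of $\R\times\R^4_-$.

We next prove weak convexity. With $\varrho:=t^{1/4}y/u$ we have $H=\sqrt t\,u\,\phi(\varrho)$, where $\phi$ is the $C^1$ function given by $\varrho^{-2}-\varrho^2$ for $\varrho^4\le2$ and by $\varrho^2-7\varrho^{-2}+8\varrho^{-6}$ for $\varrho^4\ge2$. On these two ranges $\phi''$ equals $6\varrho^{-4}-2$ and $2-42\varrho^{-4}+336\varrho^{-8}$, and both are positive. Thus, for fixed $t$, $H$ is a perspective of a convex function and is convex in $(y,u)$.

Moreover, $H=A-B$ where $B\le2A$, and $H=B-7A+8A^2/B$ where $B\ge2A$. In both expressions, the monomials that depend on $t$ are at most $B$. Hence there is $c>0$ such that, on ${\rm int}\,D$ and off the surface $B=2A$, the second derivative of $f$ in a direction $(t\sigma,y\zeta_1,u\zeta_2)$ is at least
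\[
-cB\big(\sigma^2+|\sigma|\|\zeta\|\big)+E\big(12\zeta_1^2-16\zeta_1\zeta_2+6\zeta_2^2\big).
\]
The quadratic form in $\zeta$ is positive definite, and $B=t\sqrt E\le t^2$. By Young's inequality the whole expression is at least $-r(t\sigma)^2$ for a constant $r$. Since $\nabla f$ is locally Lipschitz on ${\rm int}\,D$, the function $f+rt^2$ is convex there, and on $D$ by continuity.

On $D$ we have $f=A+O(B)=A+O(t^2)$, with $A\ge0$ positively homogeneous. So $0\in\widehat\partial f(0)$, and the critical directions are those in $\mathcal{T}_D(0)=\{0\le u\le y\le t,\ y^2\le tu\}$ where $A$ vanishes. This forces $u=0$ and then $y=0$, so $\mathcal{C}_f(0,0)=\R_+w$. At points $\tau w+\frac12\tau^2z\in D$ with $z$ bounded, $u\ge t^2$ gives $B=O(\tau^3)$. Therefore
\[
d^2f(0)(w|z)=z_3^3/z_2^2\quad{\rm if}\ 2\le z_3\le z_2,
\]
and the value is $\infty$ otherwise. So $p_f(0|0)(w)=0$, and the infimum is not attained.

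Finally, the curve $u=(t^3/32)^{1/2}$, $y=\frac12(tu)^{1/2}$ is tangent to $w$ and lies in $D$ for small $t>0$. On it $B=2A=t^2/4$, so $f=-t^2/16$. Hence $d^2f(0|0)(w)\le-1/8$.
\end{proof}

Thus, without attainment, even equality in \eqref{weak} may fail. With $f_0=\|\cdot\|^2/32$, condition \eqref{soc} holds for $\gamma=1/16$, yet the origin is not a local minimizer of $\Phi$. So the exposed face in Theorems \ref{exposed} and \ref{composite}(ii) is needed too. Second-order regularity and the convex-composite setting of \cite{MS20} both force equality in \eqref{weak}; see \cite[Proposition 3.103]{BS00} and \cite[Section 5]{MS20}. This function therefore lies outside both frameworks, while Theorem \ref{main} applies to it.

\appendix
\section{}
The following lemma is an exact version, for definable data, of the classical multiplier estimates for directional derivatives of optimal value functions \cite{GD82}.

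\begin{lemma}\label{value}
Let $\Sigma:\X\times\mathbb{U}\to\R$ be Lipschitz and definable, with $\Sigma(\cdot,0)\ge0=\Sigma(w,0)$. For $b\in\mathbb{U}$ put
\[
V:=\liminf_{s\downarrow0,\,w'\to w}\Sigma(w',sb)/s.
\]
Then $V$ is finite, and for every $s_k\downarrow0$ there are $w^k\to w$ with $\Sigma(w^k,s_kb)/s_k\to V$. Moreover, $V=\langle y,b\rangle$ for some $y$ with $(0,y)\in\partial\Sigma(w,0)$.
\end{lemma}
\begin{proof}
Choose $\ell$ with $|\Sigma(w',sb)-\Sigma(w',0)|\le\ell s$ for all $w'$ and $s>0$. Then $|V|\le\ell$. For $j,s>0$ define
\[
m_j(s):=\min_{w'\in\X}\big\{\Sigma(w',sb)+js\|w'-w\|^2\big\},
\]
and let $w_j(s)$ be a minimizer. We have $|m_j(s)|\le\ell s$ and $j\|w_j(s)-w\|^2\le2\ell$. The function $m_j$ is definable, so it is $C^1$ for small $s$ and $m_j'$ has a limit at $0$. By l'H\^opital's rule,
\[
V_j:=\lim_{s\downarrow0}m_j(s)/s=\lim_{s\downarrow0}m_j'(s).
\]
The numbers $V_j$ are nondecreasing in $j$ and at most $V$; let $V_\infty$ be their limit. Given $s_k\downarrow0$, let $j_k\to\infty$ so slowly that $m_{j_k}(s_k)/s_k\to V_\infty$. Then $w^k:=w_{j_k}(s_k)\to w$ and $\limsup_k\Sigma(w^k,s_kb)/s_k\le V_\infty\le V$. By the definition of $V$, these quotients converge to $V$, and $V_\infty=V$.

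For small $s$, the function $(s',w')\mapsto\Sigma(w',s'b)+js'\|w'-w\|^2-m_j(s')$ has a local minimum at $(s,w_j(s))$. By Fermat's rule and (F.4), there is $(a,y)\in\partial\Sigma(w_j(s),sb)$ with
\[
a=-2js(w_j(s)-w),\qquad\langle y,b\rangle=m_j'(s)-j\|w_j(s)-w\|^2.
\]
Using $w_j(s)$ as a trial point for $m_{j/2}(s)$ gives $j\|w_j(s)-w\|^2\le2(m_j(s)-m_{j/2}(s))/s$. The mapping $\partial\Sigma$ is bounded and has a closed graph. Letting $s\downarrow0$ along a suitable sequence, we obtain $w_j$ and $y_j$ with
\[
(0,y_j)\in\partial\Sigma(w_j,0),\qquad j\|w_j-w\|^2\le2\ell,\qquad|\langle y_j,b\rangle-V_j|\le2(V_j-V_{j/2}).
\]
Any cluster point $y$ of $y_j$ as $j\to\infty$ has the required properties.
\end{proof}

\end{document}
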